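# A Short Proof of Additive Overhead for Best-Arm Identification with Noisy Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit best-arm identification when a learner controls an agent through a discrete memoryless channel (DMC). Karakas, Hanna, Yang, and Fragouli showed that, if the agent can execute plans sent in zero-error packets, the channel costs only an additive number of rounds. We give a short, self-contained proof of their theorem from one one-sided tail bound and one chain of inequalities. The proof also yields explicit constants and a smaller error probability for the same algorithm.

## I. Introduction

Recent work by Karakas et al. [1] studies fixed-confidence best-arm identification (BAI) when commands reach the agent over a noisy link. Its main result concerns Packetized Successive Elimination (PSE), which sends one zero-error packet per phase. The result states that PSE is $\delta$-correct and that, with probability at least $1-\delta$, it stops within the noiseless sample complexity plus the total length of its packets.

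The proof in [1, App. C] uses three lemmas: two-sided concentration for every arm, an inductive coupling with a noiseless run, and a comparison of confidence bounds. It then takes the sample complexity from standard analyses. We prove the whole theorem, including that last part, without auxiliary lemmas. The simplifications are as follows:

- **One inequality per suboptimal arm.** We bound its empirical gap to the best arm from below, and we bound no individual mean. This one inequality both protects the best arm and limits how long the suboptimal arm survives.
- **No elimination time.** The usual analysis finds a time after which the confidence radius is small enough, and rounds it to a phase boundary. We instead read the pull count directly from the inequality that a surviving arm satisfies. This needs no threshold time, no monotonicity of the radius, and no rounding.
- **One recursion.** The active sets obey a recursion in which the channel does not appear, so one analysis covers both the noisy and the noiseless algorithm.

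As a by-product, the failure probability improves from $\delta$ to $\delta^2/(32K)$, where $K$ is the number of arms.

**Related Work.** The model, the algorithm, and the theorem are due to [1]. The closest earlier analysis is that of successive elimination by Even-Dar, Mannor, and Mansour [2], which uses two-sided intervals for the individual means. Our contribution is a shorter arrangement of known tools, whose sources are as follows.

Perchet and Rigollet [3] analyze elimination through empirical gaps, with separate probability estimates for losing the best arm and for retaining a bad one. Soare, Lazaric, and Munos [4] use one-sided bounds on the gaps to the best arm for an oracle strategy in linear bandits. Arguing from the last test that an arm survives is familiar from regret analysis [5, Ch. 1]. Bounding a logarithm by a linear function is a common way to resolve implicit inequalities; see, e.g., [6, Lemma 19]. Drawing the rewards in advance is standard [7, Ch. 4] and also underlies the coupling in [1]. Finally, confidence levels indexed by the phase, as in Corollary 2 below, appear in [8], [9].

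**Paper Organization.** Section II fixes the model. Section III presents PSE, the theorem, and its consequences. The complete proof of the theorem is Appendix A.

## II. Model and Objectives

### A. Bandit instance and objective

Let $\mathcal K=\{0,\dots,K-1\}$, with $K\ge2$, be the set of arms. Each pull of arm $a$ returns a fresh independent sample $Z\sim\nu_a$ with mean $\mu_a$. Rewards are *1-subGaussian* if
$$\mathbb E\,e^{\lambda(Z-\mu_a)}\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R\text{ and }a\in\mathcal K .$$
The best arm $a^\star$ is unique, and $\Delta_a\triangleq\mu_{a^\star}-\mu_a>0$ for $a\ne a^\star$. Given $\delta\in(0,1)$, an algorithm is *$\delta$-correct* if it stops and returns $a^\star$ with probability at least $1-\delta$. Its cost $\tau$ is the number of physical rounds, each of which contains one pull.

Logarithms are natural unless a base is shown, and $\log_+x\triangleq\max\{\log x,0\}$. As in [1], $\tilde O$ suppresses constants and logarithmic factors. Inside $O$ and $\tilde O$, we read $\Delta_a$ as $\min\{\Delta_a,1/e\}$, so that iterated logarithms are defined. The explicit bounds hold for all gaps.

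### B. Actuation channel and zero-error packets

In each round, the learner may send one symbol through a DMC to the agent. The learner sees the rewards but not the channel outputs. The *confusability graph* $G$ joins two inputs if they can produce a common output.

Distinct words in an independent set of the strong power $G^{\boxtimes n}$ have no possible output sequence in common. Hence $n$ channel uses convey any one of $\alpha(G^{\boxtimes n})$ messages without error, where $\alpha$ is the independence number [10]. This is the only property of the channel that we need.

## III. Stateful Plan Execution with Additive Overhead

### A. Packetized Successive Elimination (PSE)

*a) Radius and phases:* We use the parameters of [1]:
$$L(t)\triangleq\log\frac{8Kt^2}{\delta},\qquad \beta(t)\triangleq\sqrt{\frac{2L(t)}{t}},\qquad m_r\triangleq2^{r-1},\qquad t_r\triangleq\sum_{j=1}^rm_j=2^r-1 .$$
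We write $\widehat\mu_a(t)$ for the average of the first $t$ *counted* rewards of arm $a$.

*b) Plans:* The plan for phase $r$ tells the agent to pull each arm of the active set $S_r$ exactly $m_r$ times, in a pre-agreed order. Let $\mathcal P_r$ be the family of possible plans. The packet length $n_r$ satisfies $\alpha(G^{\boxtimes n_r})\ge|\mathcal P_r|$.

**Algorithm 1** (PSE [1]). Set $S_1=\mathcal K$. For $r=1,2,\dots$, while $|S_r|>1$:

1. **Install.** Send the plan in a zero-error packet of length $n_r$. Meanwhile the agent repeats its last arm (a preset arm if $r=1$), and these rewards are discarded.
2. **Execute.** The agent carries out the plan, and these rewards are counted.
3. **Eliminate.** Set
$$S_{r+1}=\{a\in S_r:\ \widehat\mu_b(t_r)-\widehat\mu_a(t_r)\le2\beta(t_r)\ \text{ for all }b\in S_r\}.\tag{1}$$

When one arm remains, return it.

Rule (1) is the test $\mathrm{UCB}_a\ge\max_{b\in S_r}\mathrm{LCB}_b$ of [1], with the bounds $\widehat\mu\pm\beta$ written out. *Clean phased SE* is the same procedure with direct control of the arms and no Install step. Let $\tau_{\rm SE}$ be its number of pulls, and let $R$ be the number of phases that PSE executes.

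### B. Performance guarantee

For $a\neq a^\star$, define
$$B_a\triangleq1+\frac{128}{\Delta_a^2}\log_+\frac{2^{17}K}{\delta\Delta_a^4},\qquad\text{and let}\qquad N_{\rm SE}(\delta,\mu)\triangleq2\sum_{a\ne a^\star}B_a .$$

**Theorem 1** ([1, Thm. 1], with explicit constants). *Suppose that the rewards are 1-subGaussian.*

*(i) PSE and clean phased SE can be realized on one probability space so that their active sets coincide and $\tau=\tau_{\rm SE}+\sum_{r=1}^Rn_r$.*

*(ii) With probability at least $1-\delta^2/(32K)$, both algorithms stop and return $a^\star$, with $\tau_{\rm SE}\le N_{\rm SE}(\delta,\mu)$ and $R\le\log_2(1+\max_{a\ne a^\star}B_a)$.*

*In particular, PSE is $\delta$-correct and, with probability at least $1-\delta$,*
$$\tau\le N_{\rm SE}(\delta,\mu)+\sum_{r=1}^Rn_r,$$
*where*
$$N_{\rm SE}(\delta,\mu)=O\Bigg(\sum_{a\ne a^\star}\frac1{\Delta_a^2}\log\frac{K}{\delta\Delta_a}\Bigg)=\tilde O\Bigg(\sum_{a\ne a^\star}\frac1{\Delta_a^2}\log\frac{K\log(1/\Delta_a)}{\delta}\Bigg).\tag{2}$$

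*Proof sketch.* With high probability, each empirical gap $\widehat\mu_{a^\star}-\widehat\mu_a$ exceeds $\Delta_a-2\beta$ at every test. Then $a^\star$ is never removed, and $a$ survives a test only if $\Delta_a<4\beta$. By $\log x\le x$, this last inequality implies that $a$ has at most $B_a$ counted pulls even after the next phase. The full proof is in App. A.

**Remark 1.** The tilde in (2) cannot be dropped for this radius. Take deterministic rewards with all gaps at most $1/e$. Arm $a$ is removed at $t=t_r$ only if $\Delta_a>2\beta(t)$, that is, $t>8L(t)/\Delta_a^2$. Since $L(t)>1$, this forces $t>\Delta_a^{-2}$. Substituting back gives
$$t>\frac{8}{\Delta_a^{2}}\log\frac{8K}{\delta\Delta_a^4}.$$
Thus the first bound in (2) is attained up to a constant.

The next corollary recovers [1, Cor. 3] with an explicit bound on the number of phases.

**Corollary 1.** *For the typewriter channels with confusability graphs $C_5$ and $C_6$, one may take $n_r=6$ and $n_r=4$, respectively. Writing $n$ for this length, with probability at least $1-\delta$,*
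$$\tau\le N_{\rm SE}(\delta,\mu)+n\log_2\Big(1+\max_{a\ne a^\star}B_a\Big).$$

*Proof.* There are at most $2^K-1$ plans in each phase. On $C_5$, three blocks of Shannon's zero-error code $\{(i,2i\bmod5):0\le i\le4\}$ [10] give $125\ge31$ messages. On $C_6$, the code $\{0,2,4\}^4$ gives $81\ge63$ messages. Now apply Theorem 1. ∎

The same proof also covers a smaller radius, for which no factor is hidden.

**Corollary 2.** *Run PSE with $L$ replaced by $L^\circ(t)\triangleq\log\big(8K(\log_2(1+t))^2/\delta\big)$. Then it is $\delta$-correct and, with probability at least $1-\delta$,*
$$\tau\le O\Bigg(\sum_{a\ne a^\star}\frac1{\Delta_a^2}\log\frac{K\log(1/\Delta_a)}{\delta}\Bigg)+\sum_{r=1}^Rn_r .$$

The proof is in App. B.

## Appendix A: Proof of Theorem 1

### A. Step 1: Removing the channel

Draw independent $Z_{a,j}\sim\nu_a$ for $a\in\mathcal K$ and $j\ge1$. Let the $j$-th counted pull of arm $a$ return $Z_{a,j}$, and give discarded pulls separate independent draws. This realizes the model, because each pull reads an unused sample that is selected before its value is seen. It also defines $\widehat\mu_a(t)=\frac1t\sum_{j\le t}Z_{a,j}$ for every $t$, whether or not $a$ is still active.

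Every plan is decoded correctly, so the active sets of both algorithms are given by the same recursion (1) in the $Z_{a,j}$. The only additional rounds of PSE are the $n_r$ installation rounds of each phase. This proves (i).

### B. Step 2: One tail bound

For $a\ne a^\star$, let $\widehat\Delta_a(t)\triangleq\widehat\mu_{a^\star}(t)-\widehat\mu_a(t)$. The error $\Delta_a-\widehat\Delta_a(t)$ is $1/t$ times a sum of $2t$ independent centered 1-subGaussian variables, so $\mathbb E\,e^{\lambda(\Delta_a-\widehat\Delta_a(t))}\le e^{\lambda^2/t}$. Markov's inequality with $\lambda=t\beta(t)$ gives
$$\Pr\big(\widehat\Delta_a(t)\le\Delta_a-2\beta(t)\big)\le e^{\lambda^2/t-2\lambda\beta(t)}=e^{-2L(t)} .$$
Since $L(t_r)\ge\log(8Kr^2/\delta)$, the event
$$\mathcal E\triangleq\big\{\widehat\Delta_a(t_r)>\Delta_a-2\beta(t_r)\ \text{ for all }a\ne a^\star,\ r\ge1\big\}$$
fails with probability at most $K\sum_{r\ge1}\big(\frac{\delta}{8Kr^2}\big)^2\le\frac{\delta^2}{32K}$.

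### C. Step 3: One chain of inequalities

Assume that $\mathcal E$ holds. Then $-\widehat\Delta_a(t_r)<2\beta(t_r)$ for all $a\ne a^\star$ and all $r$, so (1) never removes $a^\star$. An arm $a\neq a^\star$ that survives phase $r$ has therefore passed the comparison with $a^\star$. With $t=t_r$, this gives
$$\Delta_a-2\beta(t)<\widehat\Delta_a(t)\le2\beta(t).$$
Put $u=128/\Delta_a^2$, so that $B_a=1+u\max\{L(u),0\}$. Squaring $\Delta_a<4\beta(t)$ and using $\log x\le x$, we obtain
$$\frac{4t}{u}<L(t)=L(u)+2\log\frac tu\le L(u)+\frac{2t}{u}.\tag{3}$$
Hence $t_{r+1}=2t+1<1+uL(u)\le B_a$. Since also $t_1=1\le B_a$, we have $t_r\le B_a$ whenever $a\in S_r$. So arm $a$ receives at most $B_a$ counted pulls.

Every executed phase contains a suboptimal arm. The algorithm therefore stops, with $2^R-1=t_R\le\max_{a\ne a^\star}B_a$, and the remaining arm is $a^\star$. This arm receives $t_R$ counted pulls, so
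$$\tau_{\rm SE}\le\max_{a\ne a^\star}B_a+\sum_{a\ne a^\star}B_a\le N_{\rm SE}(\delta,\mu).$$
This proves (ii).

For (2), note that $B_a$ is nonincreasing in $\Delta_a$, so we may assume $\Delta_a\le1/e$. The first bound then follows from the definition of $B_a$. The second follows from $\log\frac K{\delta\Delta_a}\le3\log\frac1{\Delta_a}\cdot\log\frac K\delta$ and $\log\frac1{\Delta_a}\ge1$. ∎

## Appendix B: Proof of Corollary 2

The proof of (i) and (ii) uses only two properties of $L$:
$$L(t_r)\ge\log\frac{8Kr^2}{\delta},\qquad L(t)\le L(u)+\frac{2t}{u}\quad\text{for all }t,u>0 .$$
For $L^\circ$, the first holds with equality. The function $g(t)=\log_2(1+t)$ is increasing and concave with $g(0)=0$, so
$$g(t)\le\max\{1,t/u\}\,g(u)\le e^{t/u}g(u),$$
which gives the second.

Hence (i) and (ii) hold with $B_a$ replaced by $1+u\max\{L^\circ(u),0\}$, where $u=128/\Delta_a^2$. This quantity is nonincreasing in $\Delta_a$. For $\Delta_a\le1/e$ we have $g(u)\le10\log(1/\Delta_a)$, so it is $O\big(\Delta_a^{-2}\log(K\log(1/\Delta_a)/\delta)\big)$. ∎
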